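# The Exact Cost of Sparse Random Graph Shift: Rank Is Free and Depth Costs a Tower

Claude

*Autonomous unpublished manuscript*

## Abstract

Wan, Mu and Kaski (2026) bound the transfer penalty under random graph shift by the product of a domain discrepancy, an amplitude, and a geometry factor $\lambda_r^{-1/2}$ taken from a truncated kernel spectrum. We determine how far this factorization can be improved for depth-$h$ message passing on $N$-node random graphs of bounded average degree. No architecture makes the geometry factor small: it is at least $\sqrt N$ times an explicit superpolynomial function of the rank $r$, and the Weisfeiler–Leman kernel attains this rate. Nevertheless, the dependence on $r$ can be removed from the transfer bound altogether. For a source of constant expected degree and an arbitrary target, we compute the best possible constant exactly. It has the form $\sqrt{N\Theta_h}$, and $\Theta_h$ can grow as a tower of exponentials in the depth, however small the latent Wasserstein shift.

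## 1 Introduction

A graph classifier is often trained on one population of graphs and used on another. Random graph models (RGMs) make such a shift precise, as a change in a latent distribution or in an edge kernel.

Wan, Mu and Kaski (2026), hereafter WMK, assume that the loss lies in the top $r$ eigendirections of a kernel operator. They obtain a penalty of the form *discrepancy × geometry × amplitude*, where the geometry is $\lambda_r^{-1/2}$. They examine this factor experimentally, for the Weisfeiler–Leman (WL) kernel and for graph neural networks of several depths. Its size is not determined, nor is it known whether transfer really suffers when $\lambda_r$ is small. This leaves a question:

*What is the best constant that can replace discrepancy × geometry, and how does it depend on rank, graph size and depth?*

We answer it for sparse graphs, the regime of WMK's molecular benchmarks.

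**Contributions.** We prove a nonasymptotic transfer bound that is linear in the latent Wasserstein distance and needs no assumption on rank, width or smoothness (Theorem 3.3). We find the optimal constant for constant-degree sources (Theorem 3.1) and show that it can grow as a tower in the depth (Corollary 3.2). We also find the slowest possible eigenvalue decay at each depth, including the constant in the exponent (Theorem 3.4). Together these measure the loss in the truncated-spectrum bound.

**Related Works.** WMK build on the kernel argument of Redko et al. (2017) and the convergence results of Keriven et al. (2020) and Maskey et al. (2022). Zhu et al. (2026) have since bounded output shifts between dense graphons through the Lipschitz constant of the network. Our bound depends on the network only through its depth and its standard deviation on the source. Yehudai et al. (2021) showed that a change in local patterns can defeat a network that fits the source. We give the exact worst-case size of such an effect under RGM shift.

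Several tools come from elsewhere. Maximizing a mean shift relative to a standard deviation is the idea of the low-degree method (Kunisky et al., 2019), and we use the orthogonal expansion of Janson (1994). Here locality replaces polynomial degree. Tree series appear as second moments of likelihood ratios in Ganassali et al. (2024). The node-minus-edge form of our constant parallels the entropy of Bordenave and Caputo (2015). Iterated logarithms are known in the number of bounded-height trees of a given size (Pach et al., 2013) and in the largest neighbourhood of a sparse random graph (Frieze and Raut, 2024). To our knowledge, neither the optimal transfer constant nor the graph-level spectrum has been determined before.

## 2 Preliminaries

Graphs are simple and have no node attributes. We write $|G|$ and $e(G)$ for the numbers of nodes and edges, and $\log_{(j)}$ for the $j$-fold iterated natural logarithm. Fix a depth $h\ge1$ and constants $0<b\le B$ with $B\ge1$. Throughout, $N\ge4B$.

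**Definition 2.1 (Sparse Random Graph Model).** An RGM $(W,P)$ consists of a probability measure $P$ on a compact metric space $\mathcal X$ and a symmetric measurable kernel $W:\mathcal X^2\to[0,B]$. Draw $x_1,\dots,x_N$ independently from $P$, then join each pair independently with probability $W(x_i,x_j)/N$. The degree function is $d_W(x)=\int W(x,y)\,dP(y)$.

This is the sparse Bernoulli form of WMK's model. Their theory is written for weighted complete graphs, but the inequality we study, Proposition 2.3, holds for any graph distributions.

**Definition 2.2 (Depth-$h$ Statistic).** The *view* $V_v$ is the graph rooted at $v$ formed by all edges with an endpoint within distance $h-1$ of $v$. A *depth-$h$ statistic* is
$$\phi(G)=\frac1N\sum_v\psi(V_v),$$
where $\psi$ is Hilbert-valued, is invariant under rooted isomorphism, and may depend on $N$. It is *tame* if $\|\psi(V)\|\le L|V|^L$ for some $L$ independent of $N$.

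An $h$-layer message-passing network with Lipschitz layers, sum, mean or max aggregation, and mean pooling is tame. So is the WL feature map (Shervashidze et al., 2011), normalized by $N$. For that map, $\psi$ is the sum of $h+1$ orthonormal vectors indexed by the colours of the root after rounds $0,\dots,h$.

**Problem Formulation.** Source and target RGMs induce graph distributions $\mu_S,\mu_T$. For a scalar function $\ell$, put
$$\operatorname{gap}(\ell)=\mathbb E_T\ell-\mathbb E_S\ell .$$
When $\ell$ is a loss, this is the transfer penalty $\epsilon_T-\epsilon_S$. Write $\|\ell\|_S$ and $\operatorname{sd}_S(\ell)$ for the $L_2(\mu_S)$ norm and standard deviation. For a statistic defined for all large $N$, put
$$[\ell]=\limsup_{N\to\infty}\sqrt N\,\operatorname{sd}_S(\ell).$$

**Problem Setting.** The kernel $\langle\phi(G),\phi(G')\rangle$ has a reproducing kernel Hilbert space $\mathcal H$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of its integral operator on $L_2(\mu_S)$. Let $\mathcal U_r$ be the span of the first $r$ eigenfunctions, with ties broken arbitrarily.

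**Model Assumptions.** The target is arbitrary. The source satisfies either **(A1)** $d_{W_S}\ge b$, or the stronger condition **(A2)** $W_S\ge b$.

**Proposition 2.3 (WMK, Propositions 2.2 and E.4, scalar form).** *If $\lambda_r>0$ and $\ell\in\mathcal U_r$, then*
$$|\operatorname{gap}(\ell)|\le\mathcal W_1(\mu_S,\mu_T)\,\lambda_r^{-1/2}\,\|\ell\|_S,\tag{1}$$
*where the Wasserstein distance uses the cost $\|\phi(G)-\phi(G')\|$.*

WMK state this for losses, but their proof does not use the sign of $\ell$. Their main theorem follows by further bounding the first and last factors. The best constant in (1) is
$$A_{N,r}=\max_{0\ne\ell\in\mathcal U_r}\frac{|\operatorname{gap}(\ell)|}{\|\ell\|_S}.$$

## 3 Main Results

Suppose the source has constant degree function $c$. Examples are Erdős–Rényi graphs and distance kernels with a uniform latent law on a sphere or torus. Let the target be $(W,P)$, with degree function $d$. Define functions on $\mathcal X^2$ by $R_0=0$ and
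$$\theta(x,x')=\frac{(d(x)-c)(d(x')-c)}{c},$$
$$R_{j+1}(x,x')=\theta(x,x')+\frac1c\iint W(x,y)W(x',y')\big(e^{R_j(y,y')}-1\big)\,dP(y)\,dP(y').$$
Set
$$\Theta_h=\iint\Big[e^{R_h}-1-R_h+\frac\theta2-\frac12\big(e^{R_{h-1}}-1\big)(R_h-\theta)\Big]\,dP\,dP.\tag{2}$$

**Theorem 3.1 (Main Theorem).** *Assume (A2) and $d_{W_S}\equiv c$.*

*(a) Every tame scalar depth-$h$ statistic satisfies*
$$\limsup_{N\to\infty}|\operatorname{gap}(\ell)|\le\sqrt{\Theta_h}\,[\ell].$$
*No smaller constant works, even for bounded nonnegative $\ell$.*

*(b) For the WL kernel,*
$$\limsup_{N\to\infty}\frac{A_{N,r}^2}{N}\le\Theta_h\ \text{ for every }r,\qquad\lim_{r\to\infty}\liminf_{N\to\infty}\frac{A_{N,r}^2}{N}=\Theta_h .$$

**Implication I (spectral geometry): the rank is free.** Take Erdős–Rényi domains with degrees $c\ne c'$. For the WL kernel, $\mathcal W_1$ is bounded above. It is also bounded away from zero, because the frequencies of isolated nodes differ. By Theorem 3.4 below, the constant in (1) is therefore $\sqrt N$ times a superpolynomial function of $r$. The optimal constant is asymptotically at most $\sqrt{N\Theta_h}$ at every rank.

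**Implication II (graph size): the factor $\sqrt N$ is necessary.** Let the hypothesis and the labeling function differ by a maximizer $\ell$ of $A_{N,r}$. Their $L_1$ risks satisfy $\epsilon_S\le\|\ell\|_S$ and $\epsilon_T\ge|\mathbb E_T\ell|$. Hence $\epsilon_T\ge(A_{N,r}-1)\epsilon_S$.

**Implication III (depth): a small shift can cost a tower.** Take $W(x,y)=(x+y)/2$ on $[c,c+1]$, and move a latent point mass from $c$ to $c+\delta$. This shift has Wasserstein size $\delta$ and gives Erdős–Rényi domains with degrees $c$ and $c+\delta$. To state its cost, let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$.

**Corollary 3.2.** *Let the source and target be Erdős–Rényi with distinct degrees $c,c'>0$.*

*(i) $\sup_h\Theta_h<\infty$ if and only if $c'^2<c$ and $(c'e^{1-c'})^2\le ce^{1-c}$.*

*(ii) If $c>1$ and $c'=c+\delta$ with $0<\delta\le1$, then*
$$\Theta_h\ge\operatorname{tow}(h-h_0)\quad\text{for all }h\ge h_0:=1+\Big\lceil\frac{\log(3c/\delta^2)}{\log c}\Big\rceil .$$

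The following subsections give the three ingredients of Theorem 3.1.

### 3.1 Rank-Free Domain Divergence Bound

Define the discrepancy by
$$\Delta^2=\inf_\pi\iint\big(W_S(x,x')-W_T(y,y')\big)^2\,d\pi(x,y)\,d\pi(x',y'),$$
where $\pi$ ranges over couplings of $P_S$ and $P_T$. If the domains share a kernel that is $L_W$-Lipschitz in each argument, then $\Delta\le2L_W\mathcal W_2(P_S,P_T)$.

**Theorem 3.3.** *Assume (A2). There is a constant $C_h$, depending only on $b,B,h$, such that for every $N\ge4B$ and every scalar depth-$h$ statistic, tame or not,*
$$|\operatorname{gap}(\ell)|\le C_h\sqrt N\,\Delta\,\operatorname{sd}_S(\ell).$$

The proof changes measure only near one edge at a time. It gives for $C_h$ a tower of height $O(h)$, matching the type of growth in Corollary 3.2. See Appendix B.

### 3.2 Spectrum Geometry

Define
$$\Lambda_h(r)=\begin{cases}r\log r,&h=1,\\[2pt]\dfrac{3}{2\pi^2}(\log r)^2\log\log r,&h=2,\\[6pt]\dfrac{6}{\pi^2}\log r\cdot\log_{(h-1)}r\cdot\log_{(h)}r,&h\ge3.\end{cases}$$

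**Theorem 3.4.** *Assume (A1). The following hold as $r\to\infty$, uniformly over $N$ with $(\log N)^{3/2}\ge\Lambda_h(r)$. Every tame depth-$h$ feature map satisfies*
$$\sum_{i\ge r}\lambda_i\le N^{-1}e^{-(1-o(1))\Lambda_h(r)},$$
*and the WL feature map satisfies*
$$\lambda_r=N^{-1}e^{-(1+o(1))\Lambda_h(r)} .$$

The exponent depends only on the depth, and not on $W$ or $P$. In this range, polynomial decay is impossible for every tame architecture, including those that detect cycles in the view. For $h\ge2$, the WL spectrum still decays more slowly than every stretched exponential. See Appendix C.

*Remark.* Theorems 3.3 and 3.4 extend to finitely many classes with fixed positive weights shared by the domains. For the first, average over classes and bound the within-class variance by the total variance. For the second, use one mean vector per class in the upper bound and any single class in the lower bound.

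### 3.3 Tree Expansion of the Optimal Constant

Let $\mathcal T_h$ be the set of unlabelled trees with at least one edge and diameter at most $2h$. An edge is *pendant* if it meets a leaf, and *inner* otherwise. With independent $x_i\sim P$, put
$$u(H)=\mathbb E\prod_{ij\text{ pendant}}\big(W(x_i,x_j)-c\big)\prod_{ij\text{ inner}}W(x_i,x_j).$$

**Proposition 3.5.** $\displaystyle\Theta_h=\sum_{H\in\mathcal T_h}\frac{u(H)^2}{c^{e(H)}|\operatorname{Aut}H|}.$

Each term is a squared coordinate of the functional $\operatorname{gap}$ in an orthogonal basis of signed tree counts. See Appendix D.

## 4 Bound Illustration

For Erdős–Rényi domains, put $\theta=(c'-c)^2/c$ and $\kappa=c'^2/c$. Equation (2) becomes
$$R_{j+1}=\theta+\kappa(e^{R_j}-1),\qquad\Theta_h=e^{R_h}-1-R_h+\frac\theta2-\frac{(R_h-\theta)^2}{2\kappa}.\tag{3}$$
Raising the average degree from $2$ to $2.2$ gives these rounded values.

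| $h$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\Theta_h$ | 0.010 | 0.012 | 0.024 | 0.13 | 2.3 | $7\cdot10^4$ | $>10^{70000}$ |

These are worst cases in the limit $N\to\infty$, so they do not predict the behaviour of a particular network on small graphs.

## 5 Conclusion

On sparse random graphs, the rank dependence of the truncated-spectrum bound can be removed completely. The factor $\sqrt N$ and a tower in the depth cannot. Our results concern unattributed graphs and linear readouts of pooled features. The exact constant for sources of nonconstant degree remains open.

## References

- C. Bordenave and P. Caputo. Large deviations of empirical neighborhood distribution in sparse random graphs. *Probab. Theory Related Fields*, 2015.
- B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 1981.
- P. Erdős and J. Lehner. The distribution of the number of summands in the partitions of a positive integer. *Duke Math. J.*, 1941.
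- A. Frieze and A. Raut. The maximum degree of the $r$th power of a sparse random graph. arXiv:2404.06410, 2024.
- L. Ganassali, L. Massoulié and G. Semerjian. Statistical limits of correlation detection in trees. *Ann. Appl. Probab.*, 2024.
- G. H. Hardy and S. Ramanujan. Asymptotic formulae in combinatory analysis. *Proc. London Math. Soc.*, 1918.
- S. Janson. Orthogonal decompositions and functional limit theorems for random graph statistics. *Mem. Amer. Math. Soc.*, 1994.
- N. Keriven, A. Bietti and S. Vaiter. Convergence and stability of graph convolutional networks on large random graphs. *NeurIPS*, 2020.
- A. Krebs and O. Verbitsky. Universal covers, color refinement, and two-variable counting logic: lower bounds for the depth. *LICS*, 2015.
- D. Kunisky, A. Wein and A. Bandeira. Notes on computational hardness of hypothesis testing. arXiv:1907.11636, 2019.
- S. Maskey, R. Levie, Y. Lee and G. Kutyniok. Generalization analysis of message passing neural networks on large random graphs. *NeurIPS*, 2022.
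- R. Otter. The number of trees. *Ann. of Math.*, 1948.
- P. P. Pach, G. Pluhár, A. Pongrácz and C. Szabó. The number of rooted trees of given depth. *Electron. J. Combin.*, 2013.
- N. Privault. Stochastic analysis of Bernoulli processes. *Probab. Surveys*, 2008.
- I. Redko, A. Habrard and M. Sebban. Theoretical analysis of domain adaptation with optimal transport. *ECML PKDD*, 2017.
- N. Shervashidze, P. Schweitzer, E. J. van Leeuwen, K. Mehlhorn and K. Borgwardt. Weisfeiler-Lehman graph kernels. *JMLR*, 2011.
- Z. Wan, T. Mu and S. Kaski. A theory of random graph shift in truncated-spectrum vRKHS. arXiv:2602.23880, 2026.
- G. Yehudai, E. Fetaya, E. Meirom, G. Chechik and H. Maron. From local structures to size generalization in graph neural networks. *ICML*, 2021.
- J. Zhu, Y. Chen, P. Wang, Y. He, P. Li, A. Akella and Z. Wang. When do graph foundation models transfer? A data-centric theory. arXiv:2605.29828, 2026.

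# Supplementary Material

## A Local Estimates

Constants $C$ may depend on fixed parameters, but never on $N$. Let $\mathcal R_h$ be the set of unlabelled rooted trees of height at most $h$. Put $a(\tau)=\log|\operatorname{Aut}\tau|$, where automorphisms fix the root. If the subtrees at the children of the root have multiplicities $m_\sigma$, then
$$|\operatorname{Aut}\tau|=\prod_\sigma m_\sigma!\,|\operatorname{Aut}\sigma|^{m_\sigma}.\tag{4}$$

**Lemma A.1.** *For every $z\ge1$, the sum $y_h(z)=\sum_{\tau\in\mathcal R_h}z^{|\tau|}e^{-a(\tau)}$ is finite. Moreover, $z^{|\tau|}\le C_{z,\eta}e^{\eta a(\tau)}$ for every $\eta>0$, and*
$$n_J:=\max\{|\tau|:\tau\in\mathcal R_h,\ a(\tau)\le J\}=o(J).$$

*Proof.* By (4), $y_0=z$ and $y_{h+1}=ze^{y_h}$. Thus $z^{|\tau|}\le y_h(z)e^{a(\tau)}$. Replace $z$ by $z^{1/\eta}$ for the second claim, and let $z$ be large for the third. ∎

**Lemma A.2.** *Suppose that edges are independent with probabilities at most $B/N$, possibly after conditioning.*

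*(i) Let $m$ count the edges with an endpoint at distance less than $j$ from a given set of at most two nodes. Then $\mathbb Ez^m\le C(B,j,z)$ for all $z\ge1$.*

*(ii) For $\tau\in\mathcal R_h$, the probability that $V_v$ consists of a rooted spanning copy of $\tau$ and at least $k$ further edges is at most*
$$B^{|\tau|}e^{-a(\tau)}(B|\tau|^2/N)^k.$$

*In particular, $|V_v|$ has all exponential moments bounded in $N$, and $V_v$ contains a cycle with probability $O(1/N)$.*

*Proof.* In a breadth-first search, each processed node examines at most $N$ new pairs. So $m$ is dominated by the number of descendants of two roots in $j$ generations of a branching process with $\operatorname{Bin}(N,B/N)$ offspring. This gives $\mathbb Ez^m\le g_j^2$, where $g_0=1$ and $g_{i+1}=\exp(B(zg_i-1))$.

For (ii), take a union bound over the at most $N^{|\tau|-1}e^{-a(\tau)}$ rooted copies and over $k$ further pairs. The cycle bound follows by taking $k=1$ and summing with Lemma A.1. ∎

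**Lemma A.3.** *For every $s>1$, every RGM and every depth-$h$ statistic,*
$$N\,\mathbb E\|\phi-\mathbb E\phi\|^2\le C(B,h,s)\big(\mathbb E\|\psi(V_1)\|^{2s}\big)^{1/s}.$$

*Proof.* Generate $G$ from the $x_i$ and independent uniforms $\omega_{ij}$, and take an independent copy $(x',\omega')$. Form $G^{(i)}$ by replacing $x_i$ and all $\omega_{ij}$ with their copies. The graph $G^*$ with edges $\{\min(\omega_{ij},\omega'_{ij})\le B/N\}$ contains $G$ and every $G^{(i)}$.

Let $B_i$ be the $h$-ball of $i$ in $G^*$. Only nodes in $B_i$ can have different views in $G$ and $G^{(i)}$. Also, $(G,G^*)$ and $(G^{(i)},G^*)$ have the same law. By F.2 and Cauchy–Schwarz,
$$N^2\,\mathbb E\|\phi-\mathbb E\phi\|^2\le2\sum_i\mathbb E\Big[|B_i|\sum_{v\in B_i}\|\psi(V_v)\|^2\Big]\le2N\,\mathbb E\big[D^2\|\psi(V_1)\|^2\big],$$
where $D$ is the size of the $2h$-ball of node $1$ in $G^*$. Apply Hölder's inequality and Lemma A.2(i), with $2B$ in place of $B$. ∎

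## B Bounding Domain Divergence

*Proof of Theorem 3.3.* Fix a coupling $\pi$ and draw $(x_i,y_i)$ independently from it. We condition on these variables until Step 3. For a pair $f=\{i,j\}$ with edge indicator $I_f$, put
$$p_f=\frac{W_S(x_i,x_j)}N,\quad\delta_f=\frac{W_T(y_i,y_j)}N-p_f,\quad\sigma_f^2=p_f(1-p_f),\quad\chi_f=\frac{I_f-p_f}{\sigma_f}.$$
Let $\mathbb E_t$ refer to edge probabilities $p_f+t\delta_f$. Write $D_f\ell=\ell(G+f)-\ell(G-f)$. Expectations are multilinear in the edge probabilities, so
$$\mathbb E_1\ell-\mathbb E_0\ell=\int_0^1\sum_f\delta_f\,\mathbb E_t[D_f\ell]\,dt.\tag{5}$$

**Step 1: a local change of measure.** Adding $f$ changes the view of $v$ only if $v$ is within distance $h-1$ of an endpoint of $f$. Explore $G-f$ from these endpoints. Reveal the set $Q_f$ of all other pairs with an endpoint within distance $2h-2$ of $f$. The outcome determines $D_f\ell$.

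Each outcome prescribes exactly the states of the revealed pairs. Its likelihood ratio is therefore
$$L_f=\prod_{g\in Q_f}\Big(\frac{p_g+t\delta_g}{p_g}\Big)^{I_g}\Big(\frac{1-p_g-t\delta_g}{1-p_g}\Big)^{1-I_g}.$$
This does not depend on $I_f$. Hence
$$\mathbb E_t[D_f\ell]=\mathbb E_0[L_fD_f\ell]=\sigma_f^{-1}\mathbb E_0[\ell L_f\chi_f].$$
The integrand in (5) is thus $\mathbb E_0[\ell U_t]$, where
$$U_t=\sum_fw_f\chi_f,\qquad w_f=\delta_fL_f/\sigma_f,\qquad\mathbb E_0U_t=0 .$$

**Step 2: the second moment.** Expanding $w_f$ in $I_g$ and $w_g$ in $I_f$ gives the discrete Skorokhod identity (cf. Privault, 2008):
$$\mathbb E_0U_t^2=\sum_f\mathbb E_0w_f^2+\sum_{f\ne g}\sigma_f\sigma_g\,\mathbb E_0[D_gw_f\,D_fw_g].$$
By $2xy\le x^2+y^2$,
$$\mathbb E_0U_t^2\le\sum_f\frac{\delta_f^2}{\sigma_f^2}\,\mathbb E_0\Big[L_f^2+\sum_g\sigma_g^2(D_gL_f)^2\Big].\tag{6}$$

Let $m$ be the number of edges present in $Q_f$. Then
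$$|Q_f|\le(m+2)N,\qquad L_f\le(B/b)^me^{2B(m+2)}.$$
The event $\{g\in Q_f\}$ does not depend on $I_g$, and $D_gL_f=0$ outside it. Using $(x-y)^2\le2x^2+2y^2$, we get
$$\mathbb E_0[\sigma_g^2(D_gL_f)^2]\le2\,\mathbb E_0\big[\mathbf 1_{g\in Q_f}(I_g+p_g)L_f^2\big].$$
The sum over $g$ is at most $2\,\mathbb E_0[(m+B(m+2))L_f^2]$. By Lemma A.2(i), the expectation on the right of (6) is at most $C(b,B,h)$.

**Step 3: averaging.** We have $\sigma_f^2\ge b/(2N)$. Averaging (6) over the latent variables gives $\mathbb EU_t^2\le CN\Delta_\pi^2$, where $\Delta_\pi^2$ is the integral defining $\Delta^2$, evaluated at $\pi$. Since $U_t$ is centred, (5) gives
$$|\operatorname{gap}(\ell)|\le\operatorname{sd}_S(\ell)\int_0^1(\mathbb EU_t^2)^{1/2}\,dt\le C\sqrt N\,\Delta_\pi\operatorname{sd}_S(\ell).$$
Take the infimum over $\pi$. ∎

## C Bounding the Spectrum

Let $M_h(J)=\#\{\tau\in\mathcal R_h:a(\tau)\le J\}$ and $\zeta=\pi^2/6$. The next lemma is an analogue of the count of Pach et al. (2013), with symmetry in place of size.

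**Lemma C.1.** *As $J\to\infty$,*
$$M_1(J)\sim\frac J{\log J},\qquad\log M_2(J)\sim\sqrt{\frac{8\zeta J}{\log J}},\qquad\log M_h(J)\sim\frac{\zeta J}{\log_{(h-2)}J\,\log_{(h-1)}J}\quad(h\ge3).$$
*Also, $Z_h(s):=\sum_{\tau\in\mathcal R_h}e^{-sa(\tau)}$ is finite for every $s>0$.*

*Proof.* The star with $k$ leaves has $a=\log k!$. This proves the first formula and shows that $Z_1(s)=O(1/s)$ as $s\downarrow0$.

**Upper bounds.** By (4),
$$Z_{h+1}(s)=\prod_{\sigma\in\mathcal R_h}\sum_{m\ge0}\big(m!\,e^{ma(\sigma)}\big)^{-s}.$$
Each factor is at most $1+Z_1(s)e^{-sa(\sigma)}$. Hence $\log Z_{h+1}\le Z_1Z_h$, which proves finiteness.

Put $t=s\log(1/s)$, fix a small $\eta>0$, and let $s\downarrow0$. In the product for $Z_2$, every factor is at most $Z_1(s)$. So the stars with $k\le s^{-(1-\eta)}$ leaves contribute $o(1/t)$ to $\log Z_2$. For larger $k$ we have $s\log k!\ge(1-2\eta)tk$, and the factor is at most $(1-e^{-(1-2\eta)tk})^{-1}$. Comparison with an integral gives $\sum_{k\ge1}-\log(1-e^{-yk})\le\zeta/y$. Thus $\log Z_2\le(1+o(1))\zeta/t$. Iterating $\log Z_{h+1}\le Z_1Z_h$ yields
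$$\log_{(h-1)}Z_h(s)\le(1+o(1))\zeta/t\qquad(h\ge2).$$

Now use $\log M_h(J)\le sJ+\log Z_h(s)$. For $h=2$, take $s=(2\zeta/(J\log J))^{1/2}$. For $h\ge3$, take
$$s=\frac{(1+\eta)\zeta}{\log_{(h-2)}J\,\log_{(h-1)}J}.$$
Then $\zeta/t\sim(1+\eta)^{-1}\log_{(h-2)}J$. So $\log Z_h(s)\le J^\rho$ for some $\rho<1$, which is $o(sJ)$. Let $\eta\downarrow0$.

**Lower bounds.** A partition of $n$ defines a tree in $\mathcal R_2$ whose subtrees below the root have the parts as their sizes. By F.3, there are $\exp((2+o(1))\sqrt{\zeta n})$ such trees in which every node has at most $C\sqrt n\log n$ children. Each has at most $(C\sqrt n\log n)^n$ automorphisms. Taking $n=\lfloor(2-\eta)J/\log J\rfloor$ and letting $\eta\downarrow0$ settles $h=2$.

For the induction, attach $k=\lfloor J/J'\rfloor$ distinct trees with $a\le J'$ to a new root. By (4),
$$\log M_{h+1}(J)\ge\log\binom{M_h(J')}k\ge k\big(\log M_h(J')-\log J\big).$$
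For $h=2$, choose $J'=\zeta^{-1}(\log J)^2\log\log J$, so that $\log M_2(J')\sim2\log J$. For $h\ge3$, choose $J'=\log J\,(\log\log J)^3$. Then $\log M_h(J')/\log J\to\infty$, and $\log_{(j)}J'\sim\log_{(j+1)}J$ for $j\ge1$. In both cases, substitution gives the formula for $h+1$. ∎

*Proof of Theorem 3.4.* Fix a small $\eta>0$ and put $J_\pm=(1\pm\eta)\Lambda_h(r)$. Lemma C.1 gives
$$M_1(J_\pm)\sim(1\pm\eta)r,\qquad\frac{\log M_h(J_\pm)}{\log r}\to\begin{cases}\sqrt{1\pm\eta},&h=2,\\1\pm\eta,&h\ge3.\end{cases}\tag{7}$$

**Upper bound.** Let $J=J_-$ and $k=\lceil2J/\log N\rceil=O(J^{1/3})$. Call a view *common* if it consists of a rooted spanning tree $\tau\in\mathcal R_h$ with $a(\tau)\le J$ and fewer than $k$ further edges. Call it *rare* otherwise.

For $h=1$, there are $M_1(J)$ common views. For $h\ge2$, there are at most $M_h(J)n_J^{2k}=M_h(J)^{1+o(1)}$. By (7), the number is at most $r-2$ for large $r$.

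Every view has a breadth-first spanning tree in $\mathcal R_h$. Also, $Bn_J^2\le\sqrt N$ for large $r$. Lemmas A.1 and A.2(ii) give
$$\begin{aligned}\mathbb P(V_1\text{ rare})&\le\sum_{a(\tau)>J}B^{|\tau|}e^{-a(\tau)}+y_h(B)\Big(\frac{Bn_J^2}N\Big)^k\\&\le CZ_h(\eta)e^{-(1-2\eta)J}+Ce^{-J}.\end{aligned}$$

Let $\phi'$ be the statistic defined by $\psi\mathbf 1_{\rm rare}$. The vector $\mathbb E\phi'$ and the values of $\psi$ on common views span a space of dimension at most $r-1$. The distance from $\phi$ to that space is at most $\|\phi'-\mathbb E\phi'\|$. Apply F.4, then Lemma A.3 with $s=1+\eta$, then Hölder's inequality and tameness:
$$\sum_{i\ge r}\lambda_i\le\mathbb E\|\phi'-\mathbb E\phi'\|^2\le\frac CN\,\mathbb P(V_1\text{ rare})^{1/(1+\eta)^2}.$$
Since $\eta$ is arbitrary, the upper bound follows.

**Lower bound.** Let $J=J_+$. We choose a family $\mathcal A\subset\mathcal R_h$ of trees with $a\le J$.

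- For $h=1$, take the stars with at least two leaves.
- For $h\ge2$, take trees of one common size $n\ge2$ that are pairwise nonisomorphic as unrooted trees. By pigeonhole, we can have $|\mathcal A|\ge(M_h(J)-1)/n_J^2$.

By (7), $|\mathcal A|\ge r$ for large $r$. For $\tau,\tau'\in\mathcal A$, the graph $\tau'$ has a node with view $\tau$ if and only if $\tau'=\tau$.

For $\alpha\in\mathbb R^{\mathcal A}$, put $F=N\langle\alpha,\phi\rangle$, where $\alpha_\tau$ is placed at the round-$h$ colour of the root of $\tau$. Then $F$ is additive over components. By F.1, an isolated node contributes $0$, and a component isomorphic to $\tau\in\mathcal A$ contributes a positive integer multiple of $\alpha_\tau$.

Generate $G$ by sampling $G^+$ with kernel $2W_S$ and keeping each edge with probability $1/2$. Given $G^+$, its components contribute independently to $F$. A component isomorphic to $\tau$ keeps all its edges with probability at least $2^{-|\tau|}$, and loses them all with the same probability. Its contribution therefore has conditional variance at least $4^{-|\tau|}\alpha_\tau^2$.

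Put $n=|\tau|$, so that $n\le n_J\le N$. As an unrooted tree, $\tau$ has at most $ne^J$ automorphisms. The expected number of such components in $G^+$ is at least
$$\frac{N(N-1)\cdots(N-n+1)}{ne^J}\Big(\frac{2b}N\Big)^{n-1}\Big(1-\frac{2B}N\Big)^{nN}\ge Ne^{-J-Cn}.$$
Here we integrated out leaves one at a time using (A1), and bounded the falling factorial below by $(N/e)^n$.

Since $n_J=o(J)$, we obtain
$$\mathbb E\langle\alpha,\phi\rangle^2\ge N^{-2}\operatorname{Var}F\ge N^{-1}e^{-(1+o(1))J}\|\alpha\|^2 .$$
By F.4, the same lower bound, without $\|\alpha\|^2$, holds for $\lambda_r$. Let $\eta\downarrow0$. ∎

## D Proof of Theorem 3.1

*Proof of Proposition 3.5.* All series below converge absolutely by Lemma A.1. The single edge contributes $\frac12\iint\theta$.

For a larger tree, integrate out the leaves and write $u(H)^2$ using two copies $z_i=(x_i,x_i')$ of each remaining variable. Then $u(H)^2/c^{e(H)}$ is the integral of a product. It has a factor $\theta(z_i)$ for each leaf attached to $i$, and a factor
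$$\kappa(z_i,z_j)=W(x_i,x_j)W(x_i',x_j')/c$$
for each inner edge.

Consider a branch of height at most $j\ge1$ hanging from a node labelled $z$. It is either a leaf, or an inner edge followed by a nonempty multiset of branches of height at most $j-1$. By (4) and induction, $R_j(z)$ is the total weight of these branches, each divided by its number of automorphisms.

We now count nodes minus edges, as in Otter (1948). In a tree with at least two edges, call a node *central* if it is not a leaf and is within distance $h$ of every node. The central nodes form a subtree, since they are an intersection of subtrees. This subtree is nonempty exactly when the diameter is at most $2h$, and then it has one more node than edges.

Trees rooted at a central node have total weight $\int(e^{R_h}-1-R_h)$, because the root carries at least two branches. An edge joins two central nodes exactly when both of its sides have height between $1$ and $h-1$. So trees rooted at such an edge have total weight
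$$\frac12\iint\kappa(z,z')\big(e^{R_{h-1}(z)}-1\big)\big(e^{R_{h-1}(z')}-1\big)=\frac12\int\big(e^{R_{h-1}}-1\big)(R_h-\theta).$$
Here $z$ and $z'$ are integrated against $P\otimes P$. Subtract, and add the single edge, to obtain (2). ∎

Let $X_H$ count the copies of $H$ in $G$, not necessarily induced. A *tree polynomial* is
$$q=\beta_0+N^{-1}\sum_H\beta_HX_H,$$
where $H$ ranges over a fixed finite subset of $\mathcal T_h$ and the coefficients are bounded in $N$. Rooting each $H$ at a centre shows that $q$ is a tame depth-$h$ statistic.

**Lemma D.1.** *Every tree polynomial satisfies $\limsup_N|\operatorname{gap}(q)|\le\sqrt{\Theta_h}\,[q]$. Let $\Theta_{h,k}$ be the sum in Proposition 3.5 restricted to $e(H)\le k$. For each $k$, some tree polynomial has $N\operatorname{Var}_Sq\to\Theta_{h,k}$ and $\operatorname{gap}(q)\to\Theta_{h,k}$.*

*Proof.* Put $p=c/N$. Under a source of constant degree, a given forest $F$ is present with probability exactly $p^{e(F)}$. In $\mathbb E[X_HX_{H'}]$, the pairs of copies whose union contains a cycle contribute $O(1)$. Replacing the source by $G(N,p)$ therefore preserves $\operatorname{gap}(q)$ and changes $N\operatorname{Var}_Sq$ by $O(1/N)$. We make this replacement.

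For a nonempty forest $F$ without isolated nodes, let $Y_F$ be the sum of $\prod_f(I_f-p)$ over the copies of $F$ in the complete graph, with $f$ ranging over the edges of the copy. These variables are centred and orthogonal. If $F$ has $m$ components, then
$$\|Y_F\|_S^2\sim N^mc^{e(F)}/|\operatorname{Aut}F|.$$
Define
$$U=\sum_{H\in\mathcal T_h,\ e(H)\le k}\frac{u(H)}{(c(1-p))^{e(H)}}\,Y_H,\qquad\text{so that}\quad\frac{\|U\|_S^2}N\to\Theta_{h,k}.$$

Fix a copy of some $H\in\mathcal T_h$ with $e(H)\le k$, and write $W_f=W(x_i,x_j)$ for $f=\{i,j\}$. Summing over nonempty edge sets $F$,
$$\prod_{f\in H}W_f-c^{e(H)}=\sum_{\emptyset\ne F\subset H}c^{e(H)-e(F)}\prod_{f\in F}(W_f-c).$$
Group the sets $F$ by the smallest subtree $H'$ containing them. Such an $F$ contains every pendant edge of $H'$ and an arbitrary set of its inner edges. Summing over the inner edges and taking expectations gives
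$$\mathbb P_T(H\subset G)-\mathbb P_S(H\subset G)=N^{-e(H)}\sum_{H'}u(H')c^{e(H)-e(H')}=\mathbb E_S\Big[U\prod_{f\in H}I_f\Big].$$
Here $H'$ ranges over the subtrees of $H$ with at least one edge. The last equality follows from the independence of the edges. Consequently,
$$\operatorname{gap}(q)=\operatorname{Cov}_S(q,U)\tag{8}$$
whenever $q$ uses only trees with at most $k$ edges. Cauchy–Schwarz proves the first claim.

For the second, substitute $I_f=p+(I_f-p)$ to get
$$X_H-\mathbb EX_H=\sum_F\gamma_FY_F,$$
summed over the types of nonempty edge subsets of $H$. Here $\gamma_H=1$. If $F$ has $m$ components, then
$$\gamma_F=O\big(N^{|H|-|F|}p^{e(H)-e(F)}\big)=O(N^{1-m}).$$
So the terms with $m\ge2$ have norm $O(1)$, and the terms with $m=1$ have bounded coefficients.

By induction on $e(H)$, each $Y_H$ is a combination of centred subtree counts with bounded coefficients, up to an error of norm $O(1)$. Hence some tree polynomial, using trees with at most $k$ edges, satisfies $\|Nq-U\|_S=O(1)$. By (8), it has both required limits. ∎

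**Lemma D.2.** *Let $\ell$ be a tame scalar depth-$h$ statistic and let $\varepsilon>0$.*

*(i) There is a tree polynomial $q$ with $[\ell-q]\le\varepsilon$.*

*(ii) There is a statistic $g$ in the WL space $\mathcal H$ with $[\ell-g]\le\varepsilon$ and $\|g\|_{\mathcal H}$ bounded in $N$.*

*Proof.* By Lemma A.3 with $s=2$, it suffices to approximate $\psi$ by functions $\psi_k$ of the required kind such that
$$\lim_{k\to\infty}\limsup_{N\to\infty}\mathbb E_S|\psi(V_1)-\psi_k(V_1)|^4=0.\tag{9}$$

(i) For $\sigma\in\mathcal R_h$, put $\beta(\sigma)=\sum_Q(-1)^{|Q|}\psi(\sigma-Q)$, where $Q$ ranges over the sets of nonroot leaves. Then $\psi(\tau)=\sum_{\sigma\subset\tau}\beta(\sigma)$, summed over the subtrees containing the root. Indeed, the coefficient of a subtree $\rho$ is an alternating sum over the subsets of its outside neighbours, and it vanishes unless $\rho=\tau$.

Let $\psi_k(V)$ be the sum of $\beta(\sigma)$ over the subtrees of $V$ that contain the root, have height at most $h$, and have at most $k$ nodes. Every such subtree of $G$ rooted at $v$ lies in $V_v$. So $\psi_k$ defines a tree polynomial.

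On tree views, $\psi_k=\psi$ if $|V|\le k$, and $|\psi_k|\le4^{|V|}L|V|^L$ in general. On other views, $|\psi_k|\le C_k|V|^k$. The exponential moments and the cycle bound of Lemma A.2 give (9).

(ii) Put $\psi_k(V)=\psi(\tau)$ if the root of $V$ has the round-$h$ colour of the root of some $\tau\in\mathcal R_h$ with $|\tau|\le k$. Put $\psi_k(V)=0$ otherwise. This uses finitely many WL coordinates with bounded coefficients. By F.1, it equals $\psi\mathbf 1_{|V|\le k}$ on tree views. Again Lemma A.2 gives (9). ∎

*Proof of Theorem 3.1.* Theorem 3.3 gives $\limsup_N|\operatorname{gap}(\ell)|\le C[\ell]$ for every depth-$h$ statistic with $[\ell]<\infty$.

**(a)** Given a tame $\ell$, take $q$ from Lemma D.2(i). Lemma D.1 yields
$$\limsup_N|\operatorname{gap}(\ell)|\le\sqrt{\Theta_h}\,([\ell]+\varepsilon)+C\varepsilon.$$
Let $\varepsilon\downarrow0$.

For sharpness, assume $\Theta_h>0$. Normalize the polynomial of Lemma D.1 for a large $k$, and apply Lemma D.2(ii). This gives $g\in\mathcal H$, of bounded norm, with
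$$[g]\le1+\varepsilon,\qquad\liminf_N\operatorname{gap}(g)\ge\sqrt{\Theta_h}-C\varepsilon.\tag{10}$$
Since $|g|\le\sqrt{h+1}\,\|g\|_{\mathcal H}$, adding a constant makes $g$ bounded and nonnegative without changing (10).

**(b)** By (A2), $\mu_S$ gives positive mass to every graph on $N$ nodes. Fix $r$. Theorem 3.4 and the monotonicity of the eigenvalues give $\liminf_NN\lambda_r>0$.

Choose maximizers $\ell\in\mathcal U_r$ with $\|\ell\|_S=N^{-1/2}$. Their norms $\|\ell\|_{\mathcal H}\le(N\lambda_r)^{-1/2}$ are bounded. They therefore form a tame statistic with $[\ell]\le1$. Part (a) gives $\limsup_NA_{N,r}^2/N\le\Theta_h$.

For the converse, we may assume $\Theta_h>0$. Take $g$ from (10) and subtract its source mean. Its norm stays bounded, because the round-$0$ coordinate of $\phi$ is the constant $1$. Let $\Pi_r$ be the orthogonal projection onto $\mathcal U_r$ in $L_2(\mu_S)$. Then
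$$\|g-\Pi_rg\|_S^2\le\lambda_{r+1}\|g\|_{\mathcal H}^2 .$$
By Theorem 3.4, $[g-\Pi_rg]\le\varepsilon$ for all large $r$. Theorem 3.3 now gives
$$\limsup_N\sqrt N\,\|\Pi_rg\|_S\le1+\varepsilon,\qquad\liminf_N\operatorname{gap}(\Pi_rg)\ge\sqrt{\Theta_h}-C'\varepsilon,$$
with $C'$ independent of $\varepsilon$ and $r$. Since $\varepsilon$ is arbitrary, (b) follows. ∎

## E Proof of Corollary 3.2

(i) The sequence $R_j$ in (3) increases, and $\Theta_h$ is bounded exactly when $R_h$ is. This happens exactly when
$$F(R)=\theta+\kappa(e^R-1)-R$$
has a nonnegative zero. We have $F(0)=\theta>0$. If $\kappa\ge1$, then $F$ increases on $[0,\infty)$ and has no zero there. If $\kappa<1$, its minimum is $\theta+1-\kappa+\log\kappa$. Since $\theta=\kappa-2c'+c$, this minimum is nonpositive exactly when $(c'e^{1-c'})^2\le ce^{1-c}$.

(ii) Here $\kappa>c>1$. Hence $R_j\ge\theta\kappa^{j-1}$, and so $R_{h_0}\ge3$. For $j\ge h_0$, we have $R_{j+1}\ge e^{R_j}-1\ge2^{R_j}$. Finally, $0\le R_h-\theta\le R_h$, so for $h\ge h_0$,
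$$\Theta_h\ge e^{R_h}-1-R_h-\frac{R_h^2}2\ge\frac{R_h^3}6\ge R_h\ge\operatorname{tow}(h-h_0).\qquad∎$$

## F Third-Party Results

**F.1 (Colours and views; Krebs and Verbitsky, 2015).** Two nodes have the same WL colour after $h$ rounds if and only if their universal covers, truncated at depth $h$, are isomorphic rooted trees. When the view is a tree, the truncated cover is the view itself.

**F.2 (Efron and Stein, 1981).** Let $F$ be a square-integrable Hilbert-valued function of independent variables, and let a family of blocks cover the variables. If $F^{(i)}$ is obtained by resampling block $i$, then
$$\mathbb E\|F-\mathbb EF\|^2\le\sum_i\tfrac12\mathbb E\|F-F^{(i)}\|^2.$$
The blocks may overlap, because the $i$th term is the total squared norm of the Hoeffding components that meet block $i$.

**F.3 (Hardy and Ramanujan, 1918; Erdős and Lehner, 1941).** The integer $n$ has $\exp((2+o(1))\sqrt{\zeta n})$ partitions, where $\zeta=\pi^2/6$. For an absolute constant $C$, a fraction $1-o(1)$ of them have both largest part and number of parts at most $C\sqrt n\log n$.

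**F.4 (Courant–Fischer and Ky Fan principles).** The nonzero $\lambda_i$ are the nonzero eigenvalues of $\mathbb E[\phi\otimes\phi]$. If $\dim\mathcal V\le r-1$, then $\sum_{i\ge r}\lambda_i\le\mathbb E\operatorname{dist}(\phi,\mathcal V)^2$. If $\mathbb E\langle\alpha,\phi\rangle^2\ge\gamma\|\alpha\|^2$ on a subspace of dimension $r$, then $\lambda_r\ge\gamma$.
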